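\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\N{\mathbb{N}}
\def\Sep{\mathcal{S}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Limits of moment-based entanglement criteria]{Limits of moment-based entanglement criteria for random bipartite states with a large environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many experimentally accessible entanglement criteria depend on a state only through its low-order moments, i.e.~polynomials invariant under local unitaries. We study how well the best such criterion can perform on a random state on $\C^d\otimes\C^d$ induced by an environment $\C^s$, which is typically entangled up to $s$ of order $d^3$. For fixed $k$ and $\epsilon>0$, we prove that if $s\geq d^{5/2+\epsilon}$ then, with probability tending to $1$, some separable state has exactly the same moments up to order $k$. Every criterion of bounded order therefore misses entanglement over a polynomially wide range of $s$. We also let the degree grow. For $\sqrt d\leq k\leq d$, we show that the threshold for detection by polynomials of degree $k$, in the mean-square sense of low-degree refutation, is $s=kd^{2+o(1)}$. The impossibility results are unconditional. They rest on the construction of a random separable operator that imitates a Wishart matrix, obtained by cancelling the cumulants of a sum of random product operators.
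\end{abstract}

\maketitle

\setcounter{tocdepth}{2}
{\small \tableofcontents}

\section{Introduction}

Reconstructing a large quantum state in the laboratory is costly. Much effort has thus gone into entanglement criteria that need only a few low-degree polynomials of the state, invariant under local unitaries. We call these polynomials moments. They can be estimated by randomized measurements, and they include the purities, the moments of the partial transpose \cite{EKH,YIG} and the even moments of the realignment. Mallick, Gulati and Nechita \cite{MGN} recently began a systematic search for the best criteria of each order, and Fraser et al.~\cite{FBR} gave a family of invariant polynomials that detects every entangled state. It is then natural to ask which order a typical state requires.

The usual benchmark is the marginal $\rho$ on $\C^d\otimes\C^d$ of a uniformly distributed pure state on $\C^d\otimes\C^d\otimes\C^s$. It is typically entangled for $s\leq cd^3$ \cite{ASY}. Lancien and McShane \cite{LM}, whose work is our starting point, showed that the $m^{\text{th}}$ moment relaxation of the positive partial transpose (PPT) criterion detects this only up to $s=4\cos^2(\pi/(m+2))d^2$. The full PPT and realignment criteria also stop at order $d^2$ \cite{Aub,AN}. Results on particular criteria do not tell us whether a better use of the moments could close the gap between $d^2$ and $d^3$. We show that moments of bounded order cannot. In the upper half of the gap, we also determine the degree needed for detection in mean square. Precise statements are Theorems \ref{th:twin}, \ref{th:witness} and \ref{th:degree}.

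\begin{theorem}[Main result, informal version]
Fix $\epsilon>0$, let $\rho$ be as above and let $d\to\infty$.
\begin{itemize}
\item[(1)] If $k$ is fixed and $s\geq d^{5/2+\epsilon}$, then with high probability there is a separable state whose moments of order at most $k$ are all equal to those of $\rho$.
\item[(2)] Under the same assumptions, any given polynomial inequality of degree at most $k$ that holds for all separable states, invariant or not, holds for $\rho$ with high probability.
\item[(3)] If $\sqrt d\leq k\leq d$, then polynomials of degree at most $k$ can detect the entanglement of $\rho$ in mean square when $d^2\leq s\leq ckd^2/\log^2d$, and cannot when $s\geq kd^{2+\epsilon}$.
\end{itemize}
\end{theorem}

Here a polynomial $f$ detects in mean square if $f\geq1$ on separable states while $\E f(\rho)^2\to0$. Item (1) concerns exact values, so no gain in measurement precision helps. It applies to criteria that depend on $d$ and $s$, and to criteria that are not convex or not efficiently computable. Our impossibility results do not cover the range $d^2\ll s\leq d^{5/2}$.

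We know of no earlier result that excludes a criterion of bounded order working up to the separability threshold. The closest general limitation is due to Liu, Liu, Chen and Ma \cite{LLCM}. It concerns criteria built from a limited number of expectation values $\Tr(O_i\rho)$, whereas even the purity depends on all the entries of $\rho$. On the positive side, extendibility criteria of fixed level already work up to arbitrarily large multiples of $d^2$ \cite{Lan}. The positive half of item (3) adapts known spectral certificates for random tensors \cite{BGL,WEM,Has}, and the new content lies in the negative statements.

Our strategy is an instance of quiet planting \cite{BKW}: we build a random separable operator that low-degree polynomials cannot tell from a Wishart matrix. A normalized sum of independent centered product operators has the covariance of a Gaussian matrix, but its higher cumulants give it away. (See Kunisky, Moore and Wein \cite{KMW} for this phenomenon in a related tensor model.) We cancel these cumulants by adding a polynomial in independent Gaussian matrices, which is affine in each of them. The Gaussian matrices destroy separability, but they enter with small coefficients. We can therefore replace them by copies of the imitation just built, and iterate until their weight is negligible.

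Section \ref{sec:background} introduces the criteria and the random model. Section \ref{sec:gauss} constructs Gaussian polynomials with prescribed cumulants, and Section \ref{sec:product} computes the cumulants that have to be cancelled. The imitation is built in Section \ref{sec:imitation} and the main results are deduced in Section \ref{sec:threshold}. Section \ref{sec:conclusion} lists some open questions. Appendix \ref{app:upper} contains the detecting polynomial.

\section{Moment-based criteria and random induced states} \label{sec:background}

Throughout, $d$ is assumed large enough. The letters $C,c$ denote positive constants, which may change from line to line and depend only on the parameters declared to be fixed. Schatten norms are denoted by $\|\cdot\|_p$.

\subsection{Separability and moments} \hfill\vspace{0.1cm}

Let $V$ be the real space of Hermitian operators on $\C^d\otimes\C^d$, with inner product $\langle X,Y\rangle=\Tr(XY)$. It has dimension $d^4$. Let $\Sep\subset V$ be the closed convex cone generated by tensor products of positive semi-definite matrices. A state is separable if it belongs to $\Sep$. We use the following form of the random robustness \cite{VT}:
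\[ R(X):=\min\{t\geq0 : tI+X\in\Sep\}. \]
This function is subadditive and positively homogeneous. The theorem of Gurvits and Barnum \cite{GB} states that
\begin{equation} \label{eq:GB}
R(X)\leq\|X\|_2.
\end{equation}

For $\alpha\in S_n$, let $P_\alpha$ be the operator permuting the factors of $(\C^d)^{\otimes n}$.

\begin{definition}
The moments of order $n$ of $X\in V$ are the numbers
\[ \Tr_\pi(X):=\Tr\left((P_\alpha\otimes P_\beta)X^{\otimes n}\right),\qquad \pi=(\alpha,\beta)\in S_n^2, \]
where $P_\alpha$ acts on the $n$ copies of the first subsystem and $P_\beta$ on those of the second.
\end{definition}

By Schur--Weyl duality, the constants and the moments of order at most $k$ span the polynomials of degree at most $k$ that are invariant under local unitaries. A criterion of order $k$ is any condition on these moments that all separable states satisfy. For growing degrees we use the notion of low-degree refutation from \cite{KVWX}.

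\begin{definition}
Let $\rho=\rho_d$ be random states. A sequence of real polynomials $f=f_d$ on $V$ detects the entanglement of $\rho$ in mean square if $f(\sigma)\geq1$ for every separable state $\sigma$ and $\E f(\rho)^2\to0$.
\end{definition}

\subsection{Random induced states} \hfill\vspace{0.1cm}

Let $G$ be a $d^2\times s$ matrix of independent standard complex Gaussian variables, and let $W=GG^*$ be the associated Wishart matrix. The random state induced by $\C^s$ is $\rho=W/\Tr W$. It is independent of $\Tr W$, which has the Gamma distribution with shape $sd^2$ (see \cite{AS}). We write $Z,Z_0,Z_1,\ldots$ for independent standard Gaussian vectors, in $V$ unless another space is specified.

\begin{theorem}[\cite{ASY}] \label{th:ASY}
There are absolute constants $c,C>0$ such that, with probability tending to $1$, $\rho$ is entangled if $s\leq cd^3$ and separable if $s\geq Cd^3\log^2d$.
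\end{theorem}

\subsection{Comparing distributions through polynomials} \hfill\vspace{0.1cm}

\begin{definition}
Given random vectors $X,Y$, we write $X\preceq_{k,\delta}Y$ if $\E f(X)^2\leq e^\delta\E f(Y)^2$ for every real polynomial $f$ of degree at most $k$.
\end{definition}

Three elementary properties will be used. First, conditioning $X$ on an event of probability $e^{-\delta'}$ replaces $\delta$ by $\delta+\delta'$. Second, let $X_1,\ldots,X_m$ be independent with $X_i\preceq_{k,\delta}Z$. Replacing one argument at a time gives
\begin{equation} \label{eq:tensorize}
\E f(X_1,\ldots,X_m)^2\leq e^{m\delta}\E f(Z_1,\ldots,Z_m)^2
\end{equation}
for every $f$ of degree at most $k$ in each argument. Third, if $X\preceq_{k,\delta}Y$ and $\deg f\leq k$, then
\begin{equation} \label{eq:means}
|\E f(X)-\E f(Y)|^2\leq e^\delta(e^\delta-1)\Var f(Y).
\end{equation}
Indeed, we may assume that $\E f(Y)=0$, and the definition applied to $1+tf$ gives $1+2t\E f(X)\leq e^\delta(1+t^2\Var f(Y))$ for all $t\in\R$.

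\section{Gaussian polynomials with prescribed cumulants} \label{sec:gauss}

\subsection{Flattening norms of tensor networks} \hfill\vspace{0.1cm}

Let $E$ be a finite-dimensional real Euclidean space. A tensor $T\in E^{\otimes n}$ and a subset $U$ of its $n$ legs define a linear map $E^{\otimes U}\to E^{\otimes U^c}$. For $n\geq2$, let $\|T\|_\flat$ be the largest operator norm of these maps, over nonempty proper subsets $U$. With $\|T\|_2$ the Euclidean norm, we have
\begin{equation} \label{eq:flat-HS}
\|T\|_\flat\leq\|T\|_2\leq\sqrt{\dim E}\,\|T\|_\flat .
\end{equation}
Symmetrizing $T$ increases neither norm. Both can be computed in any orthonormal basis of the complexification of $E$.

A network is a family of tensors, its vertices, some of whose legs are contracted in pairs. We never allow two legs of the same vertex to be contracted together.

\begin{lemma} \label{lem:network}
Consider a network with vertices $T_1,\ldots,T_m$.
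\begin{itemize}
\item[(1)] Split the free legs into inputs and outputs, and order the vertices. Call a leg incoming if it is an input or is joined to an earlier vertex, and outgoing otherwise. Let $U$ be the set of vertices having legs of both kinds. Then the operator norm of the network, from inputs to outputs, is at most $\prod_{i\in U}\|T_i\|_\flat\prod_{i\notin U}\|T_i\|_2$.
\item[(2)] If $m\geq2$, the network is connected and each vertex has exactly one free leg, then the resulting tensor $T$ satisfies $\|T\|_\flat\leq\prod_i\|T_i\|_\flat$.
\end{itemize}
\end{lemma}

\begin{proof}
The network is the composition of the maps $T_i\otimes\mathrm{id}$, where $T_i$ maps its incoming legs to its outgoing legs. This gives (1). For (2), a nontrivial splitting of the free legs divides the vertices into input and output vertices. List first the input vertices, by decreasing distance to the set of output vertices. List next the output vertices, by increasing distance to the set of input vertices. Every input vertex then has a later neighbor and every output vertex has an earlier one, so $U$ contains all the vertices.
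\end{proof}

\subsection{Prescribing the cumulants of low order} \hfill\vspace{0.1cm}

The cumulants of a random vector $X\in E$ with finite moments are the symmetric tensors $\kappa_n(X)$ defined by the formal power series
\[ K_X(J):=\log\E e^{\langle X,J\rangle}=\sum_{n\geq1}\frac1{n!}\langle\kappa_n(X),J^{\otimes n}\rangle. \]
For a symmetric $A\in E^{\otimes n}$, we denote by $A[X_1,\ldots,X_{n-1}]\in E$ its contraction with $n-1$ vectors. The next result is an exact and dimension-free variant of the Cornish--Fisher expansion \cite{CF}.

\begin{proposition} \label{prop:prescribe}
Fix $q\geq3$. There are $C,c>0$, independent of $E$, with the following property. Let $0<\vartheta\leq c$, and for $3\leq n\leq q$ let $T_n\in E^{\otimes n}$ be symmetric with $\|T_n\|_\flat\leq\vartheta^{n-2}$. Then there are symmetric tensors $A_n$, depending measurably on $(T_3,\ldots,T_q)$ and with $\|A_n\|_\flat\leq C\vartheta^{n-2}$, such that the centered random vector
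\begin{equation} \label{eq:Q}
Q=Q(Z_1,\ldots,Z_q):=\frac1{\sqrt q}\sum_{i=1}^qZ_i+\sum_{n=3}^qA_n[Z_1,\ldots,Z_{n-1}]
\end{equation}
satisfies
\begin{itemize}
\item[(1)] $\|\kappa_2(Q)-\mathrm{id}\|_\flat\leq C\vartheta^2$;
\item[(2)] $\kappa_m(Q)=T_m$ for $3\leq m\leq q$;
\item[(3)] $\|\kappa_m(Q)\|_\flat\leq m!\,(C\vartheta)^{m-2}$ for $3\leq m\leq c\vartheta^{-2}$.
\end{itemize}
\end{proposition}

\begin{proof}
Write $A_n=\vartheta^{n-2}B_n$, and equip the tuples $B=(B_3,\ldots,B_q)$ of symmetric tensors with the norm $\max_n\|B_n\|_\flat$. We view the term $A_n[Z_1,\ldots,Z_{n-1}]$ as a vertex of type $n$, with one free leg and $n-1$ Gaussian legs. We view the linear term as a vertex of type $2$ carrying the identity tensor.

By Wick's formula for cumulants, $\kappa_m(Q)$ is a sum over the types $n_1,\ldots,n_m$ of $m$ vertices and over the pairings of Gaussian legs that connect all the vertices. Each pair is contracted and weighted by a covariance in $\{0,q^{-1/2},1\}$. Two legs of the same vertex have covariance $0$, so Lemma \ref{lem:network}(2) applies to each term. Set $w=\sum_i(n_i-2)$, so that the term carries a factor $\vartheta^w$. The number $w+m$ of Gaussian legs is even, and it is at least $2(m-1)$ by connectedness. Hence
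\[ w\in\{m-2,m,m+2,\ldots\}. \]

Let $3\leq m\leq q$. If $w=m-2$ and some vertex has type at least $m$, then it has type $m$, the others have type $2$, and the network is a star. Therefore
\[ \vartheta^{2-m}\kappa_m(Q)=\Phi_m(B)+\vartheta^2\Psi_m(B,\vartheta),\qquad \Phi_m(B)=m!\,q^{-(m-1)/2}B_m+\phi_m(B_3,\ldots,B_{m-1}), \]
for some polynomial maps $\phi_m,\Psi_m$. By multilinearity and Lemma \ref{lem:network}(2), these maps are bounded and Lipschitz on bounded sets, uniformly in $E$ and $\vartheta\leq1$. The map $\Phi=(\Phi_m)$ is triangular, so it has an inverse with the same properties.

Let $M\geq1$ be a bound, independent of $E$, for $\Phi^{-1}$ on the ball of radius $2$, and let $\tau=(\vartheta^{2-m}T_m)_m$. For small $\vartheta$, the map $B\mapsto\Phi^{-1}(\tau-\vartheta^2\Psi(B,\vartheta))$ is a contraction of the ball of radius $M$. Its fixed point is continuous in $\tau$ and gives (2). Item (1) holds because, for $m=2$, the only term with $w=0$ is the identity.

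For (3), there are at most $q^m$ choices of types. For each, there are at most $(qm)^{(w+m)/2}$ pairings, of norm at most $(M\vartheta)^w$. If $M\vartheta\sqrt{qm}\leq1$, the product of these two bounds is largest at $w=m-2$. Thus
\[ \|\kappa_m(Q)\|_\flat\leq q^m(qm)^{m-1}(M\vartheta)^{m-2}\leq m!\,(C\vartheta)^{m-2}, \]
where we used $m^m\leq e^mm!$ and $m\leq3(m-2)$.
\end{proof}

\subsection{Neglecting the cumulants of high order} \hfill\vspace{0.1cm}

We write a formal power series on $E$ as $T(J)=\sum_n\langle T_n,J^{\otimes n}\rangle$, with $T_n$ symmetric. It acts on polynomials by $T(\partial)F=\sum_n\langle T_n,\nabla^nF\rangle$, and Taylor's formula reads $\E F(X)=[e^{K_X}(\partial)F](0)$. Given $k\in\N$ and $r>0$, set
\[ |T|_r:=\sum_{n\leq2k}r^n\|T_n\|_2. \]
This seminorm is submultiplicative.

\begin{lemma} \label{lem:stability}
Let $X$ be the sum of a random vector with finite moments and an independent centered Gaussian vector with covariance at least $u^2\,\mathrm{id}$. Let $r\geq2\sqrt k/u$. For every series $T$ without constant term and every real polynomial $f$ of degree at most $k$,
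\[ \left|[e^{K_X+T}(\partial)f^2](0)-\E f(X)^2\right|\leq\left(\sum_{m=1}^{2k}\frac{|T|_r^m}{m!}\right)\E f(X)^2. \]
\end{lemma}

\begin{proof}
We can write $X=Y+uZ$ in distribution, with $Y$ independent of $Z$. The Hermite expansion in $Z$ gives $\E\|\nabla^jf(X)\|_2^2\leq(k/u^2)^j\E f(X)^2$. By the Leibniz rule and the Cauchy--Schwarz inequality,
\[ \E\|\nabla^n(f^2)(X)\|_2\leq\sum_{j=0}^n\binom nj\E\left[\|\nabla^jf(X)\|_2\|\nabla^{n-j}f(X)\|_2\right]\leq r^n\E f(X)^2. \]
The difference to be bounded equals $\E[((e^T-1)(\partial)f^2)(X)]$. Its absolute value is thus at most $|e^T-1|_r\E f(X)^2$. We conclude by submultiplicativity, since $|T^m|_r=0$ for $m>2k$.
\end{proof}

\subsection{Robustness of Gaussian polynomials} \hfill\vspace{0.1cm}

We now take $E=V$, and first compare some random operators with $Z$.

\begin{lemma} \label{lem:compare}
Let $\|\cdot\|$ be a seminorm on $V$ and let $p\geq1$ be an integer.
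\begin{itemize}
\item[(1)] If $Y$ is centered Gaussian with covariance at most $u^2\,\mathrm{id}$, then $\E\|Y\|^{2p}\leq u^{2p}\E\|Z\|^{2p}$.
\item[(2)] If $A\in V^{\otimes n}$ is symmetric and $n\geq2$, then $\E\|A[Z_1,\ldots,Z_{n-1}]\|^{2p}\leq C_{n,p}\,d^4\|A\|_\flat^{2p}\E\|Z\|^{2p}$.
\item[(3)] Let $L$ be a $d^2\times m$ matrix with independent entries, each being either standard complex Gaussian or identically zero. Then, with $C$ absolute,
\[ \E\|LL^*-\E LL^*\|^{2p}\leq\left(C(d^2+m+p)\right)^p\E\|Z\|^{2p}. \]
\end{itemize}
\end{lemma}

\begin{proof}
For (1), $uZ$ is distributed as the sum of $Y$ and an independent centered vector, and Jensen's inequality applies.

For (2), consider the symmetric linear map $M=A[\,\cdot\,,Z_2,\ldots,Z_{n-1}]$. By Wick's formula, $\E M^{2p}$ is a sum of at most $C_{n,p}$ networks. In each, the $2p$ vertices lie along a path from the input to the output. Lemma \ref{lem:network}(1) gives $\E\|M\|_\infty^{2p}\leq\Tr\E M^{2p}\leq C_{n,p}d^4\|A\|_\flat^{2p}$. It remains to apply (1) conditionally on $M$.

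For (3), let $L'$ be an independent copy of $L$. By Jensen's inequality it suffices to treat $LL^*-L'L'^*$. Rotating the pair $(L,L')$ shows that this is distributed as $LL'^*+L'L^*$. Given $L'$, the latter is Gaussian with covariance at most $2\|L'\|_\infty^2\,\mathrm{id}$. We conclude by (1) and the standard bound $\E\|L'\|_\infty^{2p}\leq(C(d^2+m+p))^p$, see \cite{Ver}.
\end{proof}

The next bound on the robustness uses only moments of bounded order. It therefore survives when Gaussian inputs are replaced by imitations.

\begin{proposition} \label{prop:robust}
Fix integers $p,l,m\geq1$. Let $\Psi:V^m\to V$ be a polynomial map of degree at most $l$ in each argument, and let $u\geq0$. Suppose that, for every seminorm on $V$,
\[ \E\|\Psi(Z_1,\ldots,Z_m)\|^{2p}\leq d^4u^{2p}\E\|Z\|^{2p}. \]
If $H_1,\ldots,H_m$ are independent and $H_i\preceq_{lp,1}Z$, then $\E R(\Psi(H_1,\ldots,H_m))\leq Cu\,d^{3/2+4/p}$.
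\end{proposition}

\begin{proof}
Let $x\in\C^d$ be standard Gaussian and let $\xi=xx^*-I$. For $X\in V$, set
\[ X_\xi:=[\Tr\otimes\,\mathrm{id}]\left((\xi\otimes I)X\right),\qquad \|X\|:=\left(\E_x\Tr X_\xi^{2p}\right)^{1/2p}. \]
Since $\E[\Tr(\xi A)xx^*]=A$ for every matrix $A$, we have $X=\E_x[xx^*\otimes X_\xi]$. Given $t>0$, write $X_\xi=X'_\xi+X''_\xi$, where $X'_\xi$ retains the eigenvalues lying in $[-t,t]$. Then
\[ tI+\E_x[xx^*\otimes X'_\xi]=\E_x[xx^*\otimes(tI+X'_\xi)]\in\Sep, \]
while the Cauchy--Schwarz inequality gives
\[ \left\|\E_x[xx^*\otimes X''_\xi]\right\|_2\leq\left(\E|x|^4\right)^{1/2}\left(t^{2-2p}\E_x\Tr X_\xi^{2p}\right)^{1/2}\leq2d\,t^{1-p}\|X\|^p. \]
Choosing $t=(2d)^{1/p}\|X\|$ and using \eqref{eq:GB}, we get $R(X)\leq2(2d)^{1/p}\|X\|$.

Given $\xi$, the matrix $Z_\xi$ is $\|\xi\|_2$ times a standard Gaussian Hermitian $d\times d$ matrix. Hence $\E\|Z\|^{2p}\leq Cd^{2p}d^{p+1}$. Finally, $\|X\|^{2p}=\E_x\|X_\xi^p\|_2^2$ is an average of sums of squares of real polynomials of degree $p$ in $X$. So \eqref{eq:tensorize} gives $\E\|\Psi(H_1,\ldots,H_m)\|^{2p}\leq Cu^{2p}d^{3p+5}$, and the result follows.
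\end{proof}

\section{Cumulants of random product operators} \label{sec:product}

We would like to cancel the cumulants of a sum of product operators by means of Proposition \ref{prop:prescribe}. They are sums over graphs, and the graphs that can be disconnected by cutting two edges have too large a flattening norm. We remove these first, in the way that self-energy insertions are removed by counterterms in perturbative field theory.

\subsection{Combinatorics of pairs of permutations} \hfill\vspace{0.1cm}

We view $\pi=(\alpha,\beta)\in S_n^2$ as a directed graph on $\{1,\ldots,n\}$, with edges $i\to\alpha(i)$ of color $1$ and $i\to\beta(i)$ of color $2$. Then $\Tr_\pi(J)$ is obtained by placing $J$ at each vertex and summing an index in $\{1,\ldots,d\}$ along each edge. For a set $U$ of vertices, let $\mathrm{cut}(U)$ be the number of edges between $U$ and its complement. In each color, as many edges enter $U$ as leave it, so $\mathrm{cut}(U)$ is even.

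We call $\pi$ \emph{primitive} if $n\geq2$ and $\mathrm{cut}(U)\geq4$ for every nonempty proper $U$. Such a graph is connected and has no loops. The set of primitive pairs is denoted by $\mathcal P_n$. A \emph{bubble} of a loopless graph is a set $U$ with $\mathrm{cut}(U)=2$ that is minimal for inclusion. Whenever $\mathrm{cut}(U)=2$, the edge entering $U$ and the edge leaving it have the same color. Joining them into a single marked edge gives a pair of permutations of $U$, which we call the closure of $U$.

\begin{lemma} \label{lem:bubbles}
In a loopless graph, distinct bubbles are disjoint and each bubble lies in one connected component. A set $U$ with $\mathrm{cut}(U)=2$ is a bubble if and only if its closure is primitive.
\end{lemma}

\begin{proof}
The cut is additive over components, so by minimality a bubble is a proper subset of one component. Its nonempty proper subsets thus have cut different from $0$ and $2$, hence at least $4$. If two distinct bubbles $U,U'$ intersected, we would get
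\[ 8\leq\mathrm{cut}(U\setminus U')+\mathrm{cut}(U'\setminus U)\leq\mathrm{cut}(U)+\mathrm{cut}(U')=4, \]
where the second inequality is checked edge by edge.

Now let $\mathrm{cut}(U)=2$. Then $|U|\geq2$, as there are no loops. For a partition of $U$ into nonempty sets $U_1,U_2$, the number of edges between them in the closure is $\min(\mathrm{cut}(U_1),\mathrm{cut}(U_2))$. The last assertion follows.
\end{proof}

\subsection{Cancellation of the cumulants of low order} \hfill\vspace{0.1cm}

Fix $q\geq3$. Let $\xi,\eta$ be Hermitian $d\times d$ matrices and let $e$ be an edge of $\pi$. We denote by $\Tr_{\pi,e}(J;\xi,\eta)$ the contraction $\Tr_\pi(J)$ with a matrix inserted on $e$, namely $\xi$ if $e$ has color $1$ and $\eta$ otherwise. Define
\begin{equation} \label{eq:Lambda}
\Lambda(J;\xi,\eta):=\sum_{n=2}^q\frac1{n!}\sum_{\pi\in\mathcal P_n}\sum_e\Tr_{\pi,e}(J;\xi,\eta)+\sum_{n=3}^q\frac1{n!}\sum_{\pi\in\mathcal P_n}\Tr_\pi(J).
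\end{equation}
This is affine in $(\xi,\eta)$. It is real, because complex conjugation amounts to reversing all edges.

\begin{proposition} \label{prop:cancel}
Let $\xi=xx^*-I$ and $\eta=yy^*-I$, where $x,y\in\C^d$ are independent standard Gaussian vectors. Then, as formal power series in $J\in V$,
\[ \log\E\exp\left(\langle\xi\otimes\eta,J\rangle-\Lambda(J;\xi,\eta)\right)=\frac12\|J\|_2^2+\Upsilon(J), \]
where $\Upsilon_n=0$ for $n\leq q$ and $\|\Upsilon_n\|_2\leq(d+n)^n$ for all $n$.
\end{proposition}

\begin{proof}
Leave aside for now the second sum in \eqref{eq:Lambda}, which is deterministic, and expand the exponential. Its part of degree $n$ is $1/n!$ times a sum over the partitions of $\{1,\ldots,n\}$ into singletons and blocks of size between $2$ and $q$. Each singleton contributes $\langle\xi\otimes\eta,J\rangle$. Each block carries a primitive pair $\pi'$ with a marked edge $e$, and contributes $-\Tr_{\pi',e}(J;\xi,\eta)$.

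By Wick's formula, $\E\xi^{\otimes m}$ is the sum of the $P_\alpha$ over the permutations $\alpha\in S_m$ without fixed points, and likewise for $\eta$. Taking the expectation therefore cuts open the marked edges. It then links, in each color, the singletons and the blocks marked in that color, by a permutation without fixed points. The outcome is a loopless graph $\pi\in S_n^2$ in which each block has cut $2$ and a primitive closure, hence is a bubble. Conversely, by Lemma \ref{lem:bubbles}, each loopless $\pi$ together with any family of its bubbles of size at most $q$ arises exactly once, with a sign $-1$ for each chosen bubble.

If $\pi$ has $j$ bubbles of size at most $q$, its total coefficient is thus $(1-1)^j$, so only the graphs with $j=0$ remain. This condition is checked on each component, and $\Tr_\pi$ is multiplicative over components. The logarithm is therefore
\[ \sum_{n\geq2}\frac1{n!}\sum_{\pi\in\mathcal G_n}\Tr_\pi(J), \]
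where $\mathcal G_n$ consists of the connected loopless graphs with no bubble of size at most $q$. For $n\leq q$ we have $\mathcal G_n=\mathcal P_n$. The term $n=2$ is $\|J\|_2^2/2$, and the terms $3\leq n\leq q$ are removed by the second sum in \eqref{eq:Lambda}.

Finally, the operators $P_\alpha\otimes P_\beta$ have nonnegative inner products. Hence
\[ \|\Upsilon_n\|_2\leq\frac1{n!}\Big\|\sum_{\alpha,\beta\in S_n}P_\alpha\otimes P_\beta\Big\|_2=\sum_{\alpha\in S_n}\Tr P_\alpha=d(d+1)\cdots(d+n-1). \qedhere \]
\end{proof}

\begin{lemma} \label{lem:Lambda}
Let $\xi,\eta$ be Hermitian with $\|\xi\|_\infty,\|\eta\|_\infty\leq u$. Then the coefficients of $\Lambda(\,\cdot\,;\xi,\eta)$ satisfy $\|\Lambda_2\|_\flat\leq Cu$, and $\|\Lambda_n\|_\flat\leq C(1+u)d^{n-2}$ for $3\leq n\leq q$.
\end{lemma}

\begin{proof}
In the basis of matrix units, the tensor defining $\Tr_\pi$ is a product of $2n$ Kronecker deltas, one per edge. In the flattening associated with $U$, an edge of the cut contributes an identity map and any other edge contributes a vector of norm $\sqrt d$. The operator norm is thus $d^{n-\mathrm{cut}(U)/2}$, which is at most $d^{n-2}$ if $\pi$ is primitive. An insertion multiplies this by at most $u$.
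\end{proof}

\section{A separable imitation of Wishart matrices} \label{sec:imitation}

\subsection{Imitating a Gaussian matrix} \hfill\vspace{0.1cm}

The robustness of $Z$ is typically at least of order $d^{3/2}$ \cite{ASY}. The following theorem, which is the core of the paper, gives imitations of $Z$ with robustness almost as small as $d^{5/4}$.

\begin{theorem} \label{th:imitation}
Fix $0<\epsilon<1/2$. Let $N,k$ be positive integers with
\[ d^{5/2+\epsilon}\leq N\leq d^4\quad\text{and}\quad k\leq\min\left(2d,N/d^{2+\epsilon}\right). \]
Then there is a random operator $H\in V$ such that $H\preceq_{k,C/d}Z$ and $\E R(H)\leq C\sqrt N$.
\end{theorem}

\begin{proof}
Set
\[ p=\lceil4/\epsilon\rceil,\qquad q=\lceil16/\epsilon\rceil,\qquad a=(q+1)^{-2},\qquad b=\sqrt{1-2a^2},\qquad\theta=d/\sqrt N. \]
Increasing $k$ if needed, we may assume that $k\geq p$. Note that $\theta\sqrt k\leq d^{-\epsilon/2}$.

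\smallskip
\emph{Step 1: construction of a random map.} Let $\omega=(x_j,y_j)_{j\leq N}$ consist of independent standard Gaussian vectors in $\C^d$. Set $\xi_j=x_jx_j^*-I$ and $\eta_j=y_jy_j^*-I$, and let $\bar\xi,\bar\eta$ be their averages over $j$. Define
\[ \Xi:=\frac1{\sqrt N}\sum_{j=1}^N\xi_j\otimes\eta_j,\qquad \Lambda^\omega(J):=\sum_{j=1}^N\Lambda\Big(\frac{bJ}{\sqrt N};\xi_j,\eta_j\Big)=N\Lambda\Big(\frac{bJ}{\sqrt N};\bar\xi,\bar\eta\Big). \]
Let $\Omega$ be the event that $\|\bar\xi\|_\infty,\|\bar\eta\|_\infty\leq\theta$. For $0\leq t\leq\sqrt N$, we have $\|\bar\xi\|_\infty\leq C(\sqrt d+t)/\sqrt N$ with probability at least $1-2e^{-t^2}$ (see \cite{Ver}). Hence $\Prob(\Omega^c)\leq e^{-cd^2}$. From
\[ \sum_j\xi_j\otimes\eta_j+3NI=\sum_jx_jx_j^*\otimes y_jy_j^*+N(I-\bar\xi)\otimes I+NI\otimes(I-\bar\eta) \]
we see that
\begin{equation} \label{eq:Xi}
R(\Xi)\leq3\sqrt N\quad\text{on }\Omega.
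\end{equation}

Let $\omega\in\Omega$. Lemma \ref{lem:Lambda} gives $\|\Lambda_2^\omega\|_\flat\leq C\theta$, and $\|\Lambda^\omega_n\|_\flat\leq C\theta^{n-2}$ for $3\leq n\leq q$. Let $A_3,\ldots,A_q$ and $Q$ be given by Proposition \ref{prop:prescribe} with $T_n=-n!\,a^{-n}\Lambda_n^\omega$ and $\vartheta=C\theta$. Define a symmetric map $A_2$ on $V$ by
\[ \mathrm{id}+A_2=\left(2\,\mathrm{id}-\kappa_2(Q)-2a^{-2}\Lambda_2^\omega\right)^{1/2}. \]
Then $\|A_n\|_\flat\leq C\theta$ for all $2\leq n\leq q$. We set
\begin{equation} \label{eq:F}
F_\omega(X_0,\ldots,X_q):=b\,\Xi+a(X_0+A_2[X_0])+a\,Q(X_1,\ldots,X_q).
\end{equation}
This map is affine in each of its $q+1$ arguments.

\smallskip
\emph{Step 2: the map nearly preserves the Gaussian distribution.} Let $Y_\omega=F_\omega(Z_0,\ldots,Z_q)$. We claim that, when $\omega$ is drawn conditionally on $\Omega$,
\begin{equation} \label{eq:one-step}
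Y_\omega\preceq_{k,d^{-3}}Z.
\end{equation}
For every $\omega$, in $\Omega$ or not, define the polynomial
\[ K^\omega(J):=b\langle\Xi,J\rangle+a^2\|J\|_2^2-\Lambda^\omega(J). \]
For fixed $\omega\in\Omega$, the cumulant series of $Y_\omega$ is by construction $K^\omega+\Delta^\omega$, where $\Delta_n^\omega=0$ for $n\leq q$ and $\Delta^\omega_n=a^n\kappa_n(Q)/n!$ for $n>q$. On the other hand, independence over $j$ and Proposition \ref{prop:cancel} give, without conditioning,
\begin{equation} \label{eq:average}
\E_\omega e^{K^\omega(J)}=e^{\|J\|_2^2/2+\Delta(J)},\qquad\Delta(J):=N\Upsilon(bJ/\sqrt N).
\end{equation}
Let $q<n\leq2k$. By Proposition \ref{prop:prescribe}(3) and \eqref{eq:flat-HS}, $\|\Delta_n^\omega\|_2\leq d^2(C\theta)^{n-2}\leq N(C\theta)^n$. Since $n\leq4d$, we also have $\|\Delta_n\|_2\leq N(5\theta)^n$. Hence, with $r=4\sqrt k/a$,
\[ |\Delta^\omega|_r,\ |\Delta|_r\leq N\sum_{n>q}(C\theta\sqrt k)^n\leq Cd^{4-\epsilon(q+1)/2}\leq d^{-4}. \]

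Let $f$ have degree at most $k$, with $\E f(Z)^2=1$, and set $L_\omega=[e^{K^\omega}(\partial)f^2](0)$. We apply Lemma \ref{lem:stability} three times. First, for fixed $\omega\in\Omega$, the term of $Y_\omega$ involving $Z_0$ is an independent Gaussian summand with covariance at least $(a/2)^2\,\mathrm{id}$. Taking $X=Y_\omega$ and $T=-\Delta^\omega$ gives
\[ L_\omega\geq(1-2d^{-4})\E\left[f(Y_\omega)^2\mid\omega\right]. \]
Second, taking $X=Z$ and $T=\Delta$ and using \eqref{eq:average} gives $\E_\omega L_\omega\leq1+2d^{-4}$. Third, taking $X=Z$ and $T=K^\omega-K_Z$ gives $|L_\omega|\leq(1+|T|_r)^{2k}$ for every $\omega$. This last $T$ has degree at most $q$, so Lemma \ref{lem:Lambda} and \eqref{eq:flat-HS} yield the crude bound $1+|T|_r\leq d^C(1+|\omega|^2)^2$. As $|\omega|^2$ has the Gamma distribution with shape $2Nd$, we get $\E L_\omega^2\leq d^{Ck}$. Since $k\leq2d$, it follows that
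\[ \E\left[|L_\omega|\mathbf 1_{\Omega^c}\right]\leq d^{Ck}e^{-cd^2}\leq d^{-4}. \]
The three estimates give $\E[f(Y_\omega)^2\mid\Omega]\leq1+Cd^{-4}$, which proves \eqref{eq:one-step}.

\smallskip
\emph{Step 3: iteration.} Let $H^{(0)}=Z$ and
\[ H^{(t+1)}=F_\omega\big(H_0^{(t)},\ldots,H_q^{(t)}\big), \]
where the arguments are independent copies of $H^{(t)}$, and $\omega$ is drawn afresh conditionally on $\Omega$. We stop at the first $t_*$ such that $(q+1)^{t_*}\geq d^2$.

If $\deg f\leq k$, then $f\circ F_\omega$ has degree at most $k$ in each argument. By \eqref{eq:tensorize} and \eqref{eq:one-step}, we thus have $H^{(t)}\preceq_{k,\delta_t}Z$, where $\delta_0=0$ and $\delta_{t+1}=(q+1)\delta_t+d^{-3}$. In particular, $\delta_t\leq(q+1)^td^{-3}\leq(q+1)/d$ for $t\leq t_*$.

For such $t$, Lemma \ref{lem:compare}(2) and Proposition \ref{prop:robust} apply, conditionally on $\omega$, to each term of \eqref{eq:F} that involves some $A_n$. Its expected robustness is at most
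\begin{equation} \label{eq:balance}
C\theta d^{3/2+4/p}\leq Cd^{5/2+\epsilon}/\sqrt N\leq C\sqrt N.
\end{equation}
Apart from $b\,\Xi$, the other terms are copies of $H^{(t)}$ with positive coefficients, whose sum is $a(1+\sqrt q)\leq1/(q+1)$. Using \eqref{eq:Xi}, we obtain
\[ \E R(H^{(t+1)})\leq\frac1{q+1}\E R(H^{(t)})+C\sqrt N. \]
Since $\E R(Z)\leq d^2$ by \eqref{eq:GB}, the operator $H=H^{(t_*)}$ has the required properties.
\end{proof}

\subsection{Consequence for Wishart matrices} \label{sec:wishart} \hfill\vspace{0.1cm}

In this subsection we fix $0<\epsilon<1/2$ and assume that
\begin{equation} \label{eq:range}
d^{5/2+\epsilon}\leq s\leq d^{3+\epsilon}.
\end{equation}
Set $k_*=\lfloor s/d^{2+\epsilon}\rfloor$, so that $k_*\to\infty$ and $k_*\leq d$. Theorem \ref{th:imitation}, applied with $\epsilon/3$ and $N=\lceil sd^{-\epsilon/3}\rceil$, provides $H$ such that
\begin{equation} \label{eq:H}
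H\preceq_{2k_*,o(1)}Z\quad\text{and}\quad\E R(H)\leq C\sqrt s\,d^{-\epsilon/6}.
\end{equation}

Let $\Theta$ be a diagonal $d^2\times d^2$ matrix with independent positive entries, where $\Theta_{ii}^2$ has the Gamma distribution with shape $s-i+1$. We take it independent of everything else. For $X\in V$, let $\ell(X)$ be its strictly lower triangular part, and set
\[ w_\Theta(X):=(\Theta+\ell(X))(\Theta+\ell(X))^*. \]
The Bartlett decomposition \cite{Goo} states that $w_\Theta(Z)$ is distributed as $W$.

\begin{lemma} \label{lem:bartlett}
Let $p=\lceil8/\epsilon\rceil$. If $X\preceq_{2p,1}Z$ and $\E R(X)=o(\sqrt s)$, then $w_\Theta(X)-\frac s2I\in\Sep$ with probability tending to $1$.
\end{lemma}

\begin{proof}
Since $\E\Theta^2+\E\ell(Z)\ell(Z)^*=sI$, we have $w_\Theta(X)-sI=\sqrt sX+Y_1+Y_2+Y_3$, where
\begin{align*}
Y_1&=\Theta^2-\E\Theta^2-\sqrt s\,\diag(X),\\
Y_2&=\ell(X)(\Theta-\sqrt sI)+(\Theta-\sqrt sI)\ell(X)^*,\\
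Y_3&=\ell(X)\ell(X)^*-\E\ell(Z)\ell(Z)^*.
\end{align*}
By \eqref{eq:GB}, $\E R(Y_1)\leq Cd\sqrt s$. The linear map $X\mapsto Y_2$ has norm at most
\[ \|\Theta-\sqrt sI\|_\infty\leq\frac{\|\Theta^2-sI\|_\infty}{\sqrt s}\leq\frac{d^2+\|\Theta^2-\E\Theta^2\|_2}{\sqrt s}, \]
whose expectation is at most $2d$. We apply Proposition \ref{prop:robust} to $Y_2$, conditionally on $\Theta$, using Lemma \ref{lem:compare}(1), and to $Y_3$ using Lemma \ref{lem:compare}(3). This gives $\E R(Y_2)+\E R(Y_3)\leq Cd^{5/2+\epsilon/2}$. Hence $\E R(w_\Theta(X)-sI)=o(s)$, and Markov's inequality concludes the proof.
\end{proof}

\begin{corollary} \label{cor:wishart}
Assume \eqref{eq:range}.
\begin{itemize}
\item[(1)] There is a random positive semi-definite operator $\widetilde W\preceq_{k_*,o(1)}W$ such that, with probability tending to $1$, $\widetilde W-\frac s2I\in\Sep$ and $|\Tr\widetilde W-sd^2|\leq s$.
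\item[(2)] There is a random separable state $\sigma$ such that $\sigma\preceq_{k_*,o(1)}\rho$.
\end{itemize}
\end{corollary}

\begin{proof}
Take $\widetilde W=w_\Theta(H)$. As $w_\Theta$ is quadratic, \eqref{eq:H} gives $\widetilde W\preceq_{k_*,o(1)}W$. In particular $\E(\Tr\widetilde W-sd^2)^2\leq2sd^2=o(s^2)$. Together with Lemma \ref{lem:bartlett}, this proves (1).

For (2), let $\sigma$ be $\widetilde W/\Tr\widetilde W$ conditioned on the event in (1). If $\deg f\leq k_*$, then $\tilde f(X)=(\Tr X)^{k_*}f(X/\Tr X)$ is a polynomial of degree at most $k_*$. Using the independence of $\rho$ and $\Tr W$, we get
\[ (1-o(1))(sd^2-s)^{2k_*}\E f(\sigma)^2\leq\E\tilde f(\widetilde W)^2\leq(1+o(1))(sd^2+2k_*)^{2k_*}\E f(\rho)^2. \]
Since $k_*\leq d$, the ratio of the two prefactors tends to $1$.
\end{proof}

\section{Threshold results for moment-based criteria} \label{sec:threshold}

In all the negative statements below we may decrease $\epsilon$, and so assume that $\epsilon<1/2$. When $s\geq d^{3+\epsilon}$ they follow at once from Theorem \ref{th:ASY}. Passing to subsequences, we may therefore assume \eqref{eq:range} in their proofs.

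\subsection{Criteria of bounded order} \hfill\vspace{0.1cm}

\begin{theorem} \label{th:twin}
Fix $k\in\N$ and $\epsilon>0$. Let $\rho$ be a random state on $\C^d\otimes\C^d$ induced by $\C^s$, with $s\geq d^{5/2+\epsilon}$. With probability tending to $1$ as $d\to\infty$, there is a separable state $\sigma$ on $\C^d\otimes\C^d$ such that
\[ \Tr_\pi(\sigma)=\Tr_\pi(\rho)\quad\text{for all }n\leq k\text{ and }\pi\in S_n^2. \]
In particular, $\rho$ then satisfies every entanglement criterion of order $k$.
\end{theorem}

The proof uses coordinates on the moments that are almost linear near a typical point. They are analogous to the nearly orthogonal invariants of \cite{KMW}, and the smallness of their flattening norms is the eigenregularity property of \cite{DS}.

\begin{proof}
Let $E$ be the space of complex $d^2\times s$ matrices, with the real inner product $2\,\mathrm{Re}\Tr(X^*Y)$. Then $G$ is a standard Gaussian vector in $E$.

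\smallskip
\emph{Step 1: coordinates.} Let $\pi\in S_n^2$ be connected, with $n\leq k$ and loops allowed. The polynomial $\Tr_\pi(XX^*)$ contracts $n$ copies of $X$ with $n$ copies of $\overline X$ along a connected graph with three edge colors. In the orthonormal coordinates given by the entries of $X$ and $\overline X$, its normalized tensor is a product of $3n$ maximally entangled unit vectors, each of local dimension $d$ or $s$. Every flattening cuts an edge, and so has norm at most $d^{-1/2}$. The inner product of two such tensors, with their legs permuted arbitrarily, is $1$ if the labeled graphs coincide and lies in $[0,1/d]$ otherwise.

Choose one $\pi$ in each class under simultaneous conjugation and symmetrize its tensor. The Gram matrix of these tensors has diagonal entries at least $1/(2n)!$ and off-diagonal entries at most $1/d$. Every $T$ in their span thus satisfies
\begin{equation} \label{eq:regular}
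\|T\|_\flat\leq Cd^{-1/2}\|T\|_2.
\end{equation}
The span is stable under complex conjugation, so it has an orthonormal basis of real tensors. Let $T_1,\ldots,T_M$ be the union of these bases for $n\leq k$, and let $n_i\geq2$ be the order of $T_i$. The number $M$ depends only on $k$. Let $h_i$ be the Hermite (Wick-ordered) polynomial with leading part $\langle T_i,X^{\otimes n_i}\rangle/\sqrt{n_i!}$. Then
\[ \E h_i(G)h_j(G)=\delta_{ij},\qquad\E\langle\nabla h_i(G),\nabla h_j(G)\rangle=n_i\delta_{ij}. \]

Wick ordering commutes with orthogonal maps, so $h=(h_1,\ldots,h_M)$ is invariant under $U(d)\times U(d)\times U(s)$. By Schur--Weyl duality, the invariant polynomials of degree less than $2n$ are spanned by the constants and the moments of $XX^*$ of order less than $n$. Moreover, moments factorize over connected components. By induction on the order, every moment of $XX^*$ of order at most $k$ is a polynomial in $h(X)$.

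\smallskip
\emph{Step 2: almost linearity.} Let $D=\diag(n_1,\ldots,n_M)$. For $t\in\R^M$, write
\[ h\Big(X+\sum_jt_j\nabla h_j(X)\Big)=h(X)+Dt+e_X(t). \]
The coefficients of the polynomial map $e_X$ are bounded linear combinations of
\begin{equation} \label{eq:coeffs}
\langle\nabla h_i,\nabla h_j\rangle-n_i\delta_{ij}\quad\text{and}\quad\langle\nabla^lh_i,\nabla h_{j_1}\otimes\cdots\otimes\nabla h_{j_l}\rangle,\quad 2\leq l\leq 2k.
\end{equation}
We claim that, at $X=G$, each of these has second moment $O(d^{-1/2})$. Derivatives of Wick-ordered polynomials are Wick-ordered. So by the diagram formula \cite{Jan}, the second moment is a bounded linear combination of networks without free legs, made of the tensors $T_i$. Each network has a vertex with two distinct neighbors. This is clear for the second expression in \eqref{eq:coeffs}. It holds for the first one because centering leaves only the diagrams that link its two copies. Order the vertices so that this vertex lies between these two neighbors. The claim then follows from Lemma \ref{lem:network}(1) and \eqref{eq:regular}.

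\smallskip
\emph{Step 3: exact matching.} The $h_i$ and the expressions \eqref{eq:coeffs} are $U(s)$-invariant, so they are real polynomials of bounded degree in $XX^*$. Corollary \ref{cor:wishart}(1) transfers their second moment bounds from $W$ to $\widetilde W$. By Markov's inequality, there is thus a realization $\widetilde W=X_0X_0^*$, with $X_0\in E$, such that
\[ X_0X_0^*-\tfrac s2I\in\Sep,\qquad\|X_0\|_2^2\leq2sd^2,\qquad|h(X_0)|\leq\log d, \]
and such that all the expressions \eqref{eq:coeffs} at $X_0$ are at most $d^{-1/8}$ in absolute value. In particular, $|e_{X_0}(t)|\leq1$ on the ball $|t|\leq2\log d$.

With probability tending to $1$ we have $|h(G)|\leq\log d$. The map
\[ t\mapsto D^{-1}\left(h(G)-h(X_0)-e_{X_0}(t)\right) \]
then sends this ball into itself, so it has a fixed point $t$ by Brouwer's theorem. The matrix $X_1=X_0+\sum_jt_j\nabla h_j(X_0)$ satisfies $h(X_1)=h(G)$ and $\|X_1-X_0\|_2\leq C\log d$. Hence
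\[ \|X_1X_1^*-X_0X_0^*\|_2\leq Cd\sqrt s\log d\leq s/2, \]
and $X_1X_1^*\in\Sep$ by \eqref{eq:GB}. By Step 1, $X_1X_1^*$ and $W$ have the same moments up to order $k$, including the trace. So $\sigma=X_1X_1^*/\Tr W$ is the required state.
\end{proof}

For polynomials that are not invariant, we use the following result of Kelley and Meka \cite[Section 2.1 and Theorem 5.1]{KM}, which builds on Kane \cite{Kan}. For all $l\in\N$ and $\delta>0$ there are integers $M,K$, independent of the dimension, with the following property. If $Y_1,\ldots,Y_M$ are independent and have the same moments as $Z$ up to degree $K$, then every real polynomial $g$ of degree at most $l$ satisfies
\begin{equation} \label{eq:KM}
\left|\Prob\left(g\Big(\frac{Y_1+\cdots+Y_M}{\sqrt M}\Big)<0\right)-\Prob(g(Z)<0)\right|\leq\delta.
\end{equation}

\begin{theorem} \label{th:witness}
Fix $k\in\N$ and $\epsilon>0$, and let $\rho$ be induced by $\C^s$ with $s\geq d^{5/2+\epsilon}$. Let $f_d$ be deterministic real polynomials of degree at most $k$ that are nonnegative on separable states. Then $\Prob(f_d(\rho)<0)\to0$.
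\end{theorem}

\begin{proof}
Fix $\delta>0$ and take $M,K$ as above for $l=2k$. We may assume that $K\geq4p$, with $p$ as in Lemma \ref{lem:bartlett}. Let $\mathcal K=\{X\in V:R(X)\leq\sqrt s\,d^{-\epsilon/12}\}$.

We claim that some distribution on $\mathcal K$ has exactly the moments of $Z$ up to degree $K$. Otherwise, a separating hyperplane gives a polynomial $g$ of degree at most $K$ with $g\geq0$ on $\mathcal K$, $\E g(Z)=0$ and $\E g(Z)^2=1$. By hypercontractivity \cite{Jan}, $\E g(Z)^4\leq9^K$. Let $H'$ be the operator $H$ of \eqref{eq:H} conditioned to lie in $\mathcal K$, so that $H'\preceq_{2K,o(1)}Z$. By \eqref{eq:means}, $\E g(H')=o(1)$ and $\E g(H')^2=1+o(1)$, while $\E g(H')^4\leq C$. Since $g(H')\geq0$, this contradicts H\"older's inequality $\E g^2\leq(\E g)^{2/3}(\E g^4)^{1/3}$.

Let $Y_1,\ldots,Y_M$ be independent with this distribution, and let $Y=M^{-1/2}\sum_iY_i$. Then $R(Y)=o(\sqrt s)$ and $Y\preceq_{2p,0}Z$. By Lemma \ref{lem:bartlett}, $w_\Theta(Y)\in\Sep$ with probability tending to $1$. The polynomial $\tilde f(X)=(\Tr X)^kf_d(X/\Tr X)$ is nonnegative on $\Sep$. Applying \eqref{eq:KM} to $\tilde f\circ w_\Theta$, conditionally on $\Theta$, gives $\Prob(\tilde f(W)<0)\leq\delta+o(1)$. As $\delta$ is arbitrary, the result follows.
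\end{proof}

\subsection{Threshold for criteria of growing degree} \hfill\vspace{0.1cm}

\begin{theorem} \label{th:degree}
Let $\rho$ be a random state on $\C^d\otimes\C^d$ induced by $\C^s$.
\begin{itemize}
\item[(1)] Fix $\epsilon>0$ and let $s\geq d^{5/2+\epsilon}$. Every real polynomial $f$ of degree at most $s/d^{2+\epsilon}$ with $f\geq1$ on separable states satisfies $\E f(\rho)^2\geq1-o(1)$, uniformly in $f$.
\item[(2)] There are absolute constants $c,C>0$ such that, if $d^2\leq s\leq cd^3/\log d$, then the entanglement of $\rho$ is detected in mean square by a local unitary invariant polynomial of degree at most $C(s/d^2)\log^2d$.
\end{itemize}
Consequently, for $\sqrt d\leq k\leq d$, detection in mean square with degree at most $k$ is possible when $d^2\leq s\leq c'kd^2/\log^2d$, for an absolute $c'>0$, and impossible when $s\geq kd^{2+\epsilon}$.
\end{theorem}

\begin{proof}
With $\sigma$ as in Corollary \ref{cor:wishart}(2), we have $1\leq\E f(\sigma)^2\leq(1+o(1))\E f(\rho)^2$. This is (1). Item (2) is proved in Appendix \ref{app:upper}.
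\end{proof}

\section{Summary and perspectives} \label{sec:conclusion}

For $d^{5/2+\epsilon}\leq s\leq cd^3$, a random induced state is typically entangled, and yet its moments up to any fixed order are those of a separable state. For $s=d^\gamma$ with $5/2<\gamma<3$, the smallest degree allowing detection in mean square is $d^{\gamma-2+o(1)}$.

The main question left open is whether $5/2$ can be replaced by $2$. This exponent comes from balancing the robustness $\sqrt N$ of the product terms against the robustness $d^{5/2}/\sqrt N$ of the corrections, in \eqref{eq:balance}. It appears again in the remainder of Lemma \ref{lem:bartlett}. Going below it along these lines would require corrections that are much closer to separable than a Gaussian matrix of the same size. We do not know whether a criterion of bounded order can succeed at $s=d^{2+\epsilon}$ for some $\epsilon>0$.

Exact matching has been proved only for fixed $k$, and it would be interesting to extend it to the degrees covered by Theorem \ref{th:degree}. Finally, Proposition \ref{prop:prescribe} and Lemma \ref{lem:stability} do not use the bipartite structure. They may therefore be useful for unbalanced or multipartite systems.

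\appendix

\section{A detecting polynomial} \label{app:upper}

We prove Theorem \ref{th:degree}(2), following the spectral approach of \cite{Lan,BGL,WEM,Has}. Let $m=\lceil C_0(s/d^2)\log d\rceil$, with $C_0$ an absolute constant chosen below, and let $p=\lceil2m\log d\rceil$. If $c$ is small enough, then $m\leq d$. For $X\in V$, define an operator on $(\C^d)^{\otimes m}\otimes(\C^d)^{\otimes m}$ by
\[ \mathcal M(X):=\frac1{m^2}\sum_{i,j=1}^mX^{(i,j)}, \]
where $X^{(i,j)}$ acts as $X$ on the $i^{\text{th}}$ factor of the first group and the $j^{\text{th}}$ factor of the second. For a state $\sigma$, write $\sigma_0=\sigma-I/d^2$ and set
\[ f(\sigma):=4\left(s\|\sigma_0\|_2^2-1\right)^2+\Tr\left((2s\mathcal M(\sigma_0))^{2p}\right). \]
This polynomial is invariant under local unitaries and has degree $O((s/d^2)\log^2d)$.

Testing $\mathcal M(X)$ on $x^{\otimes m}\otimes y^{\otimes m}$ shows that $\langle X,xx^*\otimes yy^*\rangle\leq\|\mathcal M(X)\|_\infty$ for unit vectors $x,y$. Hence, for separable $\sigma$,
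\[ \|\sigma_0\|_2^2=\langle\sigma_0,\sigma\rangle\leq\|\mathcal M(\sigma_0)\|_\infty. \]
If $s\|\sigma_0\|_2^2\leq1/2$, the first term of $f(\sigma)$ is at least $1$, and otherwise the second one is. It remains to show that both terms of $f(\rho)$ tend to $0$ in $L^2$.

For the first term, $\|W-sI\|_2^2$ is the sum of the $d^4$ variables $|W_{uv}-s\delta_{uv}|^2$. They have mean $s$ and second moment $O(s^2)$, and two of them are independent unless they share an index. So $\|W-sI\|_2^2/(sd^4)\to1$ in $L^2$. Therefore
\[ s\|\rho_0\|_2^2\left(\frac{\Tr W}{sd^2}\right)^2=\frac{\|W-sI\|_2^2-(\Tr W-sd^2)^2/d^2}{sd^4} \]
tends to $1$ in $L^2$, and in every $L^j$ by hypercontractivity. As $\rho$ is independent of $\Tr W$, each moment of $s\|\rho_0\|_2^2$ tends to $1$. Thus $\E(s\|\rho_0\|_2^2-1)^4\to0$.

For the second term, we have $\E Z^{(i,j)}Z^{(i',j')}=F_{ii'}\otimes F_{jj'}$, where $F_{ii}=dI$ and $F_{ii'}$ swaps two factors if $i\neq i'$. Hence $\|\E\mathcal M(Z)^2\|_\infty\leq(md+m^2)^2/m^4\leq4d^2/m^2$. The noncommutative Khintchine inequality \cite{Buc} states that $\E\Tr Y^{2j}\leq(2j)^j\Tr((\E Y^2)^j)$ for any centered Gaussian Hermitian matrix $Y$. It gives
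\[ \E\|\mathcal M(Z)\|_{4p}^{4p}\leq d^{2m}\left(16pd^2/m^2\right)^{2p}. \]
Next, $\E[W-sI\mid\rho]=sd^2\rho_0$. By the Cauchy--Schwarz inequality, Jensen's inequality and Lemma \ref{lem:compare}(3),
\[ \E\left[\Tr\left((2s\mathcal M(\rho_0))^{2p}\right)\right]^2\leq d^{2m}\left(\frac2{d^2}\right)^{4p}\E\|\mathcal M(W-sI)\|_{4p}^{4p}\leq d^{4m}\left(\frac{Cs\log d}{d^2m}\right)^{2p}, \]
with $C$ absolute, where we used $d^2+s+2p\leq3s$. For $C_0$ large enough, this is at most $d^{4m}e^{-4p}\leq d^{-4m}$, which tends to $0$. \qed

\end{document}
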